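# Collapse and recovery of adaptive kernels in very deep subcritical ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauditi, Bordelon and Pehlevan describe an infinitely wide, feature-learning Bayesian network by a min-max problem over its layer kernels. In linear networks they find that the overlap with the labels grows exponentially from layer to layer. We ask what replaces this law in ReLU networks of large depth $L$. We assume a prior variance below the critical value (unit variance is included), an inverse temperature growing faster than $L$, and fixed data with pairwise non-parallel inputs and nonzero labels of both signs.

For two training inputs, we prove that their angle at relative depth $t\in(0,1)$ is asymptotically $\mathcal A/(L^2\sin^2\pi t)$, where $\mathcal A$ is explicit and depends only on the prior variance. The same hourglass law holds for two whitened classes of at least three points each, when the minimization is restricted to kernels with the symmetry of the data. In these cases feature learning makes the middle layers separate the classes *less* than the untrained network does, by a factor of order $L$.

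Without any symmetry, we prove that the angles are summable over layers and that the kernels are close to rank two outside a bounded number of layers. The predictor is nevertheless Hölder continuous on the unit sphere, uniformly in depth.

## 1. Introduction

A common picture of deep learning is that each layer separates the classes a little better than the previous one. The adaptive Neural Bayesian Kernel (aNBK) of Lauditi et al. (2025) allows this picture to be tested exactly, because one finite-dimensional variational problem specifies the kernels of all layers.

For linear networks with unit prior variance, whitened inputs and $|y|=1$, those authors obtain

$$\Phi^\ell=\mathrm{Id}+(c_\ell-1)yy^\top,\qquad c_\ell=c_1^{\,\ell},\qquad c_1>1 .$$

They report a similar ordering of the layers in simulations of five-layer nonlinear networks.

Does this monotone law survive the ReLU nonlinearity at large depth? We show that it does not when the prior is subcritical. Under the assumptions of Section 2, our contributions are as follows.

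1. For two training inputs, we determine the limiting profile of their angle across layers, including its amplitude. The result extends to exchangeable classes of sizes other than two, within the set of exchangeable kernels (Theorem 1).
2. For general data, we show that the features collapse in angle through the bulk of the network and separate again at the output. We also describe the spectrum of the bulk kernels (Theorem 2).
3. We show that the predictor fits the data and is Hölder continuous on the sphere, with constants independent of depth (Theorem 3).

| Angle between opposite classes | Layer $tL$ | Layer $L$ |
|---|---|---|
| Lazy ReLU kernel | $\sim3\pi/(tL)$ | $\sim3\pi/L$ |
| Linear aNBK, whitened data | increasing in $t$ | largest |
| ReLU aNBK, setting of Theorem 1 | $\sim\mathcal A/(L^2\sin^2\pi t)$ | order one |

*Table 1. Three depth laws. The last row is new.*

### 1.1. Related works

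**Adaptive kernels.** Variational problems over layer kernels also appear in Yang et al. (2023) and Fischer et al. (2024). The layer cost used below is the large-deviation rate of Macci et al. (2024), extended to ReLU by Vogel (2024) and applied to posteriors by Papagiannouli et al. (2026). Those theorems, like the analysis of ReLU coding by van Meegen and Sompolinsky (2024), keep the depth fixed. Large-depth Bayesian results are available for linear networks (Gawade et al., 2026) and for nearly linear activations (Hanin and Zlokapa, 2024; Hanin and Jiang, 2026). We know of no earlier exact layer profile for a feature-learning Bayesian ReLU network.

**Depth degeneracy.** In an untrained infinitely wide ReLU network, the angle between two non-parallel inputs is asymptotically $3\pi/\ell$ (Hayou et al., 2019). Jakub and Nica (2023) treat finite width. The view of such a network as a randomly gated linear one goes back at least to Hanin and Nica (2020).

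**Bottlenecks.** The closest work is that of Jacot (2023a,b), who shows that very deep networks of small weight norm develop low-dimensional bottlenecks. We borrow his strategy of telescoping a log-determinant and treating the remainder as a bounded budget. Jacot and Kaiser (2024) view such representations as trajectories of a mechanical system. In the Bayesian problem, the entropy of the neurons that distinguish two inputs adds a potential linear in their angle. This potential produces the hourglass.

## 2. Preliminaries

Consider a network with $L$ hidden layers, no biases, activation $\phi(h)=\max(h,0)$ and squared loss. All weights have prior precision $\lambda$. The richness is $\gamma_0$ and the inverse temperature is $\beta$. For positive semidefinite matrices $\Phi,\Psi$, set

$$\Lambda(A|\Phi)=\ln\mathbb E_{h\sim\mathcal N(0,\Phi/\lambda)}\,e^{\phi(h)^\top A\phi(h)},\qquad I(\Psi|\Phi)=\sup_{A=A^\top}\{\operatorname{Tr}A\Psi-\Lambda(A|\Phi)\}.$$

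A *path* is a sequence $\Phi^1,\dots,\Phi^L$ of such matrices, with $\Phi^0_{\mu\nu}=x_\mu\cdot x_\nu/D$. Its action is

$$S=\sum_{\ell=1}^LI_\ell+R(\Phi^L),\qquad I_\ell=I(\Phi^\ell|\Phi^{\ell-1}),\qquad R(\Phi)=\frac{\gamma_0^2}{2}\,y^\top\Big(\frac{\mathrm{Id}}\beta+\frac\Phi\lambda\Big)^{-1}y. \tag{1}$$

This is the action of Lauditi et al. after maximizing over the dual kernels $\hat\Phi=-2A$. There is one single-site partition function per hidden layer, normalized as in their Appendix A. The aNBK is defined by minimizing $S$. All our results concern this variational problem, so the width is infinite from the start.

Write $\Phi^\ell$ as the Gram matrix of *features* $v^\ell_\mu$, with norms $r_\mu^\ell$ and angles $\theta^\ell_{\mu\nu}$. Then

$$R(\Phi^L)=\frac{\gamma_0^2}2\min_w\Big\{\lambda|w|^2+\beta\sum_{\mu=1}^P(y_\mu-\langle w,v^L_\mu\rangle)^2\Big\},$$

and the predictor is $f(x)=\langle w,v_x^L\rangle$ for the minimizing $w$. At $\beta=\infty$ the second term becomes an interpolation constraint.

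Test inputs are added as extra rows and columns of the kernels, and do not enter $R$. Every path extends to them at no extra cost, by (F3) in Appendix A. The conditional Gaussian prescription of Lauditi et al. is such an extension.

**Standing assumptions.**

- $\gamma_0>0$ and $\lambda>1/2$ are fixed. The critical (He) value is $\lambda=1/2$.
- The training inputs are fixed, nonzero and pairwise non-parallel. All labels are nonzero, and $y_1>0>y_2$.
- $\beta=\beta_L\in(0,\infty]$ satisfies $\beta_L/L\to\infty$.

We abbreviate $\theta_\ell=\theta^\ell_{12}$. A path is *near-optimal* if $S\le\inf S+C_0$ for a fixed $C_0$. Positive constants $c,C$ may depend on $\lambda,\gamma_0,C_0$ and the training data, but not on $L$ or the path.

Let $s\in(0,1)$ solve $\lambda(1-s)(2-s)=1$, and put

$$M=\frac{2-s}{2(1-s)},\qquad \kappa=s\lambda-\ln M,\qquad a=\frac1\pi\Big(1-\frac{\operatorname{artanh}\sqrt s}{M\sqrt s}\Big)>0 .$$

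As a first step we show that $\inf S=\kappa L+O(1)$. The lazy path costs at most $\beta\gamma_0^2|y|^2/2$, which is why $\beta$ must grow with $L$ for the network to fit. The layer profile is decided much further down the expansion, at order $1/L$.

## 3. Adaptive kernels at large depth

### 3.1. The hourglass law

Call the data *exchangeable* if the labels take only the values $y_1,y_2$ and $\Phi^0$ is invariant under permutations within each class. Whitened data with binary labels are an example. A path is exchangeable if all its kernels have this invariance. When $P=2$, every dataset and every path is exchangeable.

**Theorem 1.** *Under the standing assumptions, let the data be exchangeable, with neither class of size exactly two. For each $L$, take an exchangeable path whose action is within $o(1/L)$ of the infimum over exchangeable paths. Then $\theta_1,\theta_L\ge c$ for large $L$, and*

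$$L^2\,\theta_{\lfloor tL\rfloor}\longrightarrow\frac{\mathcal A}{\sin^2\pi t},\qquad \mathcal A=\frac{2\pi^2\lambda}{a},$$

*uniformly for $t$ in compact subsets of $(0,1)$.*

The amplitude does not depend on the inputs, the labels, the class sizes or $\gamma_0$. For $\lambda=1$, we have $s=(3-\sqrt5)/2$ and $\mathcal A\approx575$.

*Derivation sketch.* To output both signs, the network must preserve the area spanned by $v_1$ and $v_2$ against a contracting prior. This is cheapest when both inputs activate the same neurons. A fraction of order $\theta$ of the neurons is active on only one of them, which costs an extra $a\theta$ per layer. Changing the angle costs $\frac\lambda2(\Delta\ln\theta)^2$. The resulting Euler–Lagrange equation is Liouville's equation,

$$\lambda(\ln\theta)''=a\theta,$$

and the stated profile is its solution that diverges at both ends. The proof, including the exclusion of profiles with several necks, is in Appendix C.

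### 3.2. General data

**Theorem 2.** *Under the standing assumptions, every near-optimal path satisfies the following for large $L$.*

*(a) Opposite-label pairs have $\theta^1_{\mu\nu},\theta^L_{\mu\nu}\ge c$, while all training pairs have $\sum_{\ell=1}^L\theta^\ell_{\mu\nu}\le C$.*

*(b) If $P\ge3$, then $\sum_{\ell=1}^L\operatorname{eig}_3(\Phi^\ell)/\operatorname{eig}_2(\Phi^\ell)\le C$, with eigenvalues in decreasing order.*

*(c) Consider the layers $\ell\ge2$ at which the saddle point equation $\Phi^\ell=\mathbb E_{p_\ell}\phi(h)\phi(h)^\top$ holds, with $p_\ell$ a tilt of $\mathcal N(0,\Phi^{\ell-1}/\lambda)$ by $e^{\phi^\top A_\ell\phi}$. Let $p_{\ell,\mu}$ be the law of $\sqrt\lambda\,h_\mu/r^{\ell-1}_\mu$ under $p_\ell$. Summing over these layers, $\sum\|p_{\ell,\mu}-p_*\|_{\rm TV}^2\le C$, where*

$$p_*(g)=\frac1{M\sqrt{2\pi}}\Big(e^{-g^2/2}\,\mathbf 1_{g<0}+\frac{e^{-(1-s)g^2/2}}{\sqrt{1-s}}\,\mathbf 1_{g>0}\Big).$$

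For the lazy kernel, the sum in (a) diverges like $3\pi\ln L$. Parts (a) and (b) say that a bulk layer consists of one dominant common mode and one weak transverse mode. The density in (c) does not depend on the data, and it has a jump at zero. The proof is in Appendix B.

### 3.3. The predictor

Suppose for comparison that all inputs have unit norm. The normalized lazy kernel on distinct inputs is $(1-\eta)\mathbf 1\mathbf 1^\top+\eta(\mathrm{Id}+o(1))$, with $\eta=9\pi^2/(2L^2)$. Its interpolant therefore tends to the mean label at every non-training point of the sphere. Although the aNBK also collapses its features, its predictor does not degenerate in this way.

**Theorem 3.** *Under the standing assumptions, near-optimal paths satisfy $\max_\mu|f(x_\mu)-y_\mu|\to0$. There are $C,k<\infty$ such that, for all large $L$, all unit vectors $x,x'$, and every near-optimal path on the training inputs together with $x,x'$,*

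$$|f(x)-f(x')|\le C|x-x'|^{1/k}.$$

*Derivation sketch.* A near-optimal network spends only just enough to preserve one area. It therefore cannot amplify any other area by more than a constant. This controls the angle between two test features, and summability of the angles controls their norms. The proof is in Appendix D.

## 4. Discussion

Progressive separation of the classes is not a general property of adaptive kernels. A very deep subcritical ReLU network closes the angle between the classes, carries the label through the bulk in a weak transverse mode, and reopens the angle near the output. Near-unit cosine similarity in the middle layers thus need not indicate a failure to learn.

We have not proved the exact profile for general data. For $P>2$, we have also not shown that unrestricted minimizers on exchangeable data are exchangeable. We conjecture that the $\sin^{-2}$ shape holds in general, with an amplitude that depends on the data. Critical priors, biases and joint limits of depth and width are not treated.

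## Appendix A. The cost of one layer

### A.1. General facts

**(F1)** $I(\cdot|\Phi)$ is convex and nonnegative, and it vanishes at the lazy kernel $\mathbb E\,\phi(h)\phi(h)^\top$. Deleting inputs cannot increase it. If $I(\Psi|\Phi)<\infty$, separation shows that $\Psi$ lies in the closed convex hull of $\{\phi(h)\phi(h)^\top:h\in\operatorname{range}\Phi\}$. Hence, on a path of finite action and for $\ell\ge1$, all entries are nonnegative and a singular principal $2\times2$ block stays singular.

**(F2)** Let $Z$ have nonnegative entries, at most one nonzero entry per row, and no zero column. Then $\phi(Zh)=Z\phi(h)$, so $I(Z\Psi Z^\top|Z\Phi Z^\top)=I(\Psi|\Phi)$.

**(F3)** Given $\Phi$, a finite-cost step on a subset of the inputs extends to all inputs at the same cost. Indeed, $\Lambda$ is finite near zero, so $I(\cdot|\Phi)$ is the good rate function in Cramér's theorem. By the contraction principle, the rate of a sub-block is the attained minimum of $I$ over its extensions (Dembo and Zeitouni, 1998, Corollary 6.1.6 and Theorem 4.2.1).

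**(F4)** If $K,K^\circ$ are positive definite $2\times2$ matrices and $(1-\eta)K\preceq K^\circ\preceq(1+\eta)K$ with $\eta$ small, then

$$I(\Psi|K^\circ)\le I(\Psi|K)+C\eta\,(1+I(\Psi|K)).$$

To see this, note that the ratio of the two Gaussian densities is at most $e^{C\eta(1+|g|^2)}$ in whitened coordinates. Hölder's inequality with $\epsilon=4C\eta$ gives $\Lambda((1-\epsilon)A|K)\le(1-\epsilon)\Lambda(A|K^\circ)+C'\epsilon$. Now take Legendre transforms.

**(F5)** If $\Phi\succ0$ and $\Psi=\sum_jz_jz_j^\top$ is a finite sum with entrywise $z_j\ge0$, then $I(\Psi|\Phi)<\infty$. Indeed, $\Lambda(A|\Phi)<\infty$ forces $z_j^\top Az_j\le\frac\lambda2z_j^\top\Phi^{-1}z_j$, since otherwise the integral diverges on an open cone around $z_j$. Also, $\Lambda(A|\Phi)\ge\ln\mathbb P(h\le0)$.

### A.2. Two inputs

Let $K\succ0$ be a $2\times2$ kernel with $K_{12}\ge0$, norms $r_1,r_2$ and angle $\theta\in(0,\pi/2]$. We use the coordinates

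$$\alpha=r_1r_2\sin\theta,\qquad\rho=\ln(r_2/r_1),\qquad\xi=\ln\tan(\theta/2).$$

For a step $K\to K'$ between such kernels, write the eigenvalues of $K^{-1}K'$ as $e^{u\pm d}$ with $d\ge0$. Then $u=\ln(\alpha'/\alpha)$. The *jump* $J=|u|+d$ is the least number with $e^{-J}K\preceq K'\preceq e^JK$, so it satisfies the triangle inequality.

Computing $\operatorname{Tr}K^{-1}K'$ gives

$$\cosh d=\cosh\Delta\xi+\frac{\cosh\Delta\rho-1}{\sin\theta\sin\theta'}.$$

Consequently,

$$|\Delta\xi|\le d,\qquad|\Delta\rho|\le d,\qquad|\Delta\rho|\le C\theta d\ \text{ when $d$ is bounded}. \tag{2}$$

**Lemma 1.** *With $A_*=\frac{s\lambda}2K^{-1}$,*

$$I(K'|K)\ge\operatorname{Tr}A_*K'-\Lambda(A_*|K)\ge\kappa+s\lambda u+c\big(\theta+\min(J,J^2)\big).$$

*Proof.* By (F2), take $r_1=r_2=1$. Write $h=Ug/\sqrt\lambda$, where $g\sim\mathcal N(0,\mathrm{Id}_2)$ and $U$ has rows $(\cos\frac\theta2,\pm\sin\frac\theta2)$. Put $\Pi(g)=U^{-1}\phi(Ug)$. Let $o_\psi$ be the unit vector at polar angle $\psi$, and let $o_\pm=o_{\pm(\pi-\theta)/2}$.

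We have $\Pi(g)=g$ on the cone $|\psi|<(\pi-\theta)/2$, and $\Pi=0$ on the opposite cone. The two remaining wedges are parametrized by $\psi=\pm(\frac{\pi+\theta}2-\tau\theta)$ with $0\le\tau\le1$. There,

$$\Pi(g)=|g|\sqrt{q_\tau}\,o_\pm,\qquad q_\tau=\frac{\sin^2\tau\theta}{\sin^2\theta}\le1.$$

Integrating over $|g|$, the function $M_\theta(B)=\mathbb E\,e^{\Pi^\top B\Pi/2}$ equals, for $B\prec\mathrm{Id}$,

$$\frac{\pi-\theta}{2\pi}+\frac1{2\pi}\int_{|\psi|<\frac{\pi-\theta}2}\frac{d\psi}{1-o_\psi^\top Bo_\psi}+\frac\theta{2\pi}\sum_\pm\int_0^1\frac{d\tau}{1-q_\tau\,o_\pm^\top Bo_\pm}. \tag{3}$$

In particular,

$$e^{\Lambda(A_*|K)}=M_\theta(s\,\mathrm{Id})=M-\frac\theta\pi\Big(M-\int_0^1\frac{d\tau}{1-sq_\tau}\Big). \tag{4}$$

The identity $\sin^2(x+y)=\sin^2x+\sin^2y+2\sin x\sin y\cos(x+y)$ gives $q_\tau+q_{1-\tau}\le1$. Hence $\int q_\tau\,d\tau\le\frac12$.

The increasing function $q\mapsto(1-sq)^{-1}$ lies strictly below its chord on $(0,1)$, and the chord equals $M$ at $q=\frac12$. So the bracket in (4) is positive. It is continuous on $[0,\pi/2]$, with $q_\tau=\tau^2$ at $\theta=0$, where it equals $\pi Ma$. Thus $\Lambda(A_*|K)\le\ln M-c\theta$.

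Finally, $\operatorname{Tr}A_*K'=\frac{s\lambda}2(e^{u+d}+e^{u-d})$, and $e^x\ge1+x+c\min(|x|,x^2)$. ∎

**Lemma 2.** *There is a smooth function $j$ near zero, with $j(0)=\kappa$ and $j'(0)=s\lambda$, such that as $\theta+J\to0$,*

$$I(K'|K)=j(u)+\big(1+O(\theta+J)\big)\Big(\frac\lambda2d^2+a\theta\Big).$$

*Proof.* With the same normalization, let $X=U^{-1}K'U^{-\top}$, which has eigenvalues $e^{u\pm d}$. Then

$$I(K'|K)=G(\theta,X):=\sup_B\Big\{\frac\lambda2\operatorname{Tr}BX-\ln M_\theta(B)\Big\}.$$

Expression (3) is smooth near $(\theta,B)=(0,s\,\mathrm{Id})$, and $M_0(B)=\frac12+\frac12\det(\mathrm{Id}-B)^{-1/2}$. At $B=s\,\mathrm{Id}$, the gradient of $\ln M_0$ is $\frac\lambda2\mathrm{Id}$, by the choice of $s$. Its Hessian is a nondegenerate covariance.

By the implicit function theorem and concavity in $B$, the function $G$ is smooth near $(0,\mathrm{Id})$, up to $\theta=0$. At that point $G=\kappa$, $\nabla_XG=\frac{s\lambda}2\mathrm{Id}$, and $\partial_\theta G=a$ by (4).

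The substitution $B'=X^{1/2}(\mathrm{Id}-B)X^{1/2}$ shows that $G(0,X)-\frac\lambda2\operatorname{Tr}X$ depends only on $\det X$. Setting $j(u)=G(0,e^u\mathrm{Id})$, we get $G(0,X)=j(u)+\lambda e^u(\cosh d-1)$. Expanding in $\theta$ finishes the proof. ∎

## Appendix B. Near-optimal paths

### B.1. A bounded budget

**Lemma 3.** *Some path has $S\le\kappa L+C$. It is exchangeable if the data are.*

*Proof.* Take $\Phi^1$ lazy. It is positive definite, because the functions $g\mapsto\phi(g\cdot x_\mu)$ have kinks on distinct hyperplanes and are therefore linearly independent.

Let $Z$ have columns $\phi(y)$ and $\phi(-y)$. For $2\le\ell\le L$, put $\Phi^\ell=ZK^\ell Z^\top$, where $K^\ell$ has

$$\alpha=1,\qquad\rho=0,\qquad\xi=-2\ln\big(n_0+\min(\ell-2,L-\ell)\big)$$

and $n_0$ is a large constant. Since $K^2$ is a nonnegative combination of $\mathrm{Id}$ and $\mathbf 1\mathbf 1^\top$, (F5) gives $I_2\le C$. By (F2) and Lemma 2, the later steps cost at most $\kappa L+C\sum_{n\ge n_0}n^{-2}$. Finally, $R\le C$ because $y=Z(1,-1)^\top$ and $K^L=K^2$. ∎

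From now on, we use near-optimality only through the bound $S\le\kappa L+C$.

For any pair of inputs $(i,k)$ with $\alpha^\ell_{ik}>0$ and $\ell\ge2$, define the *excess*

$$e^{ik}_\ell=I_\ell-\kappa-s\lambda u^{ik}_\ell .$$

By (F1), Lemma 1 and (2),

$$e^{ik}_\ell\ge c\big(\theta_{ik}^{\ell-1}+\min(J,J^2)\big),\qquad|\Delta\rho|\le Ce_\ell^{ik}. \tag{5}$$

For the second inequality, treat $d\le1$ and $d>1$ separately. Telescoping gives

$$\sum_{l=2}^\ell e^{ik}_l+s\lambda\ln\frac{\alpha^\ell_{ik}}{\alpha^1_{ik}}=\sum_{l=2}^\ell(I_l-\kappa). \tag{6}$$

The right side does not depend on the pair.

**Lemma 4.** *For large $L$, we have $|w|\le C$, $\operatorname{Tr}\Phi^1\le C$, and $I_\ell\le C$ for all $\ell$. Every opposite-label pair has total excess at most $C$, and its blocks at layers $1$ and $L$ have eigenvalues in $[c,C]$.*

*Proof.* Write $f_\mu=f(x_\mu)$. Since $\sum(y_\mu-f_\mu)^2\le CL/\beta\to0$, a pair with $y_\mu>0>y_\nu$ has $f_\mu\ge c$ and $f_\nu\le-c$. As $\langle v^L_\mu,v^L_\nu\rangle\ge0$,

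$$\alpha^L|w|\ge|f_\mu v^L_\nu-f_\nu v^L_\mu|\ge c\max(r_\mu^L,r_\nu^L)\ge c'/|w|. \tag{7}$$

Testing with a small multiple of the identity gives $I_1\ge c\operatorname{Tr}\Phi^1-C$. By (6),

$$C\ge S-\kappa(L-1)\ge\big[I_1-s\lambda\ln\alpha^1\big]+\Big[\frac{\gamma_0^2\lambda}2|w|^2+s\lambda\ln\alpha^L\Big]+\sum_\ell e_\ell^{\mu\nu}.$$

The first bracket is at least $I_1/2-C$, since $\alpha^1\le\operatorname{Tr}\Phi^1$. The second is at least $c|w|^2-C$, by (7). So all three terms are bounded above and below.

Together with (7), this gives the claims about $w$, $I_1$, $\Phi^1$ and the two blocks. By (5), each $u_\ell$ is bounded, and hence so is each $I_\ell$. ∎

The same display gives $\inf S=\kappa L+O(1)$.

Below, $K^\ell$, $\alpha^\ell$ and $e_\ell$ refer to the pair $(1,2)$, and $m_\ell$ is the smaller eigenvalue of $K^\ell$. Comparing (6) for an arbitrary pair with (6) for $(1,2)$ yields

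$$\alpha^\ell_{ik}\le C\,\alpha^1_{ik}\,\alpha^\ell. \tag{8}$$

### B.2. Angles and densities

*Proof of Theorem 2(a).* The endpoint bounds are in Lemma 4. By (5), $\rho$ has bounded total variation for each opposite-label pair. Hence $r^\ell_\mu\asymp r_1^\ell$ for all training inputs. Then (8) gives $\theta^\ell_{\mu\nu}\le C\theta_\ell$, and (5) gives $\sum\theta_\ell\le C$. We also note that $m_\ell\asymp(r_1^\ell\theta_\ell)^2$. ∎

*Proof of Theorem 2(c).* Pair $\mu$ with an input of opposite label, and let $Q$ be the Gaussian law tilted by the corresponding $A_*$. Its weight is $e^{s|\Pi|^2/2}$. By Lemma 1,

$$\mathrm{KL}(p_\ell\|Q)=[\operatorname{Tr}A_\ell\Phi^\ell-\Lambda(A_\ell)]-[\operatorname{Tr}A_*\Phi^\ell-\Lambda(A_*)]$$

is at most the excess of that pair. Off the two wedges, the weight equals $\exp(\frac s2|g|^2\mathbf 1_{h_\mu>0})$, and this latter weight has marginal $p_*$. So the marginal of $Q$ is within $C\theta$ of $p_*$ in total variation. Apply Pinsker's inequality and sum. ∎

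### B.3. Decay of the other modes

Consider one step $\Phi\to\Psi$ with excess $e$ for the pair $(1,2)$. Write $h_\mu=\langle g,v_\mu\rangle/\sqrt\lambda$, with $g$ standard Gaussian in $\mathbb R^P$. For $b\in\mathbb R^P$, decompose $v=\sum b_\mu v_\mu$ as $v_\parallel+v_\perp$ relative to the plane of $v_1,v_2$.

**Lemma 5.** *Suppose all $v_\mu$ lie within angle $C\theta$ of $v_1$. If $|v|\le\sigma$ and $|b^\top\phi(h)|\le\sigma|g|$ for all $g$, then*

$$b^\top\Psi b\le(1-s/2)|v_\perp|^2+C|v_\parallel|^2+C\sigma^2e.$$

*Proof.* The case $\sigma=0$ follows from (F1). Otherwise let $t=\zeta/\sigma^2$, with $\zeta$ a small constant, and let $Q$ be the tilt by $A_*$. Testing $I$ with $A_*+t\,bb^\top$ and using Lemma 1 gives

$$t\,b^\top\Psi b\le e+\mathbb E_Q\big[e^{t(b^\top\phi(h))^2}-1\big].$$

The density of $Q$ relative to the Gaussian is at most $e^{s|g|^2/2}$. The event that the $h_\mu$ do not all have the same sign is a cone of Gaussian measure $O(\theta)$. In polar coordinates, it contributes $O(\theta)$ to the expectation.

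Off that event, $b^\top\phi(h)=\mathbf 1_{h_1>0}\langle g,v\rangle/\sqrt\lambda$. Under $Q$, the variable $\langle g,v_\perp\rangle$ keeps its Gaussian law and is independent of the projection of $g$ onto the plane. By (3),

$$Q(h_1>0)=\frac1{2-s}+O(\theta)=\lambda(1-s)+O(\theta).$$

Using $e^x-1\le x+x^2e^x$, the remaining contribution is at most

$$t\big[(1-s+C\theta)|v_\perp|^2+C|v_\parallel|^2+C\zeta|v|^2\big].$$

Choose $C\zeta\le s/2$ and use $\theta\le Ce$. ∎

*Proof of Theorem 2(b).* Write $v^\ell_\mu=t_1v^\ell_1+t_2v^\ell_2+z^\ell_\mu$, with $z^\ell_\mu$ orthogonal to the plane. By (8), $|t_1|,|t_2|\le C$ and $|z^\ell_\mu|^2\le Cm_\ell$. For the next layer's preactivations,

$$|\phi(h_i)-\mathbf 1_{h_1>0}h_i|\le|h_i-(r^\ell_i/r^\ell_1)h_1|\le C\sqrt{m_\ell}\,|g|.$$

So Lemma 5 applies to $v=z^\ell_\mu$ with $\sigma^2=Cm_\ell$. It gives

$$|z_\mu^{\ell+1}|^2\le(1-s/2)|z_\mu^\ell|^2+Cm_\ell\,e_{\ell+1}.$$

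Since $m_{\ell+1}\ge e^{-J}m_\ell$, for small $J$ this implies

$$\frac{|z_\mu^{\ell+1}|^2}{m_{\ell+1}}\le(1-s/4)\frac{|z_\mu^\ell|^2}{m_\ell}+Ce_{\ell+1}.$$

The same holds when $J$ is not small, because then $e_{\ell+1}\ge c$ and the left side is bounded. Summing, and using $\operatorname{eig}_3(\Phi^\ell)\le\sum_\mu|z_\mu^\ell|^2$, we get

$$\sum_\ell\operatorname{eig}_3(\Phi^\ell)/m_\ell\le C. \tag{9}$$

Interlacing gives $\operatorname{eig}_2(\Phi^\ell)\ge m_\ell$, which completes the proof. ∎

## Appendix C. Proof of the hourglass law

By Lemma 3, the paths in Theorem 1 satisfy $S\le\kappa L+C$. So Appendix B applies, and $\theta_1,\theta_L\ge c$.

### C.1. Reduction to two inputs

Let $P_1,P_2$ be the class sizes and $\bar y=(y_1,y_2)^\top$. For exchangeable $\Phi$, we have $R(\Phi)=R_2(\bar K)$, where $\bar K$ is the Gram matrix of the class means and

$$R_2(K)=\frac{\gamma_0^2}2\,\bar y^\top\Big(\frac{\operatorname{diag}(P_1,P_2)^{-1}}\beta+\frac K\lambda\Big)^{-1}\bar y.$$

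This function is Lipschitz on compact sets of positive definite matrices, uniformly in $\beta$.

Put $\ell_0=\lceil(\ln L)^{3/2}\rceil$. For a two-input path, define

$$S_2(\tilde K)=\sum_{\ell>\ell_0}I(\tilde K^\ell|\tilde K^{\ell-1})+R_2(\tilde K^L).$$

A *competitor* is a two-input path with $\tilde K^{\ell_0}=K^{\ell_0}$, bounded total excess, and $\tilde K^L$ in a fixed compact set of positive definite matrices.

**Lemma 6.** *Uniformly over competitors, $S_2(K)\le S_2(\tilde K)+o(1/L)$.*

*Proof.* This is immediate for $P=2$. In general, let $\delta_\ell$ be the largest within-class feature distance, and put $\omega_\ell=\delta_\ell^2/m_\ell$.

*The classes contract.* A class of size at least three with within-class distance $\delta$ contributes the eigenvalue $\delta^2/2$, with multiplicity at least two. Its indicator vector is orthogonal to these eigenvectors. Since the entries are nonnegative, that vector has Rayleigh quotient at least $\delta^2/2$. Hence $\delta_\ell^2\le2\operatorname{eig}_3(\Phi^\ell)$, and $\sum\omega_\ell\le C$ by (9).

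A within-class difference $v$ is orthogonal to both class means. So $|\langle v,v_i\rangle|\le\delta|v|$ for $i=1,2$, and $|v_\parallel|^2\le2\omega|v|^2$. Lemma 5 with $\sigma=C|v|$ gives

$$\omega_\ell\le e^{J}\big(1-s/2+C\omega_{\ell-1}+Ce_\ell\big)\,\omega_{\ell-1}. \tag{10}$$

The factor is always bounded, and it is at most $1-s/4$ outside $O(1)$ layers. Therefore $\omega_\ell\le Ce^{-c\ell}$. In particular, $\omega_{\ell_0}$ is smaller than every power of $1/L$.

*Lifting a competitor.* Start from $\tilde\Phi^{\ell_0}=\Phi^{\ell_0}$. Given an exchangeable $\tilde\Phi^{\ell-1}$ with $(1,2)$ block $K^\circ$, use (F3) to extend the step $K^\circ\to\tilde K^\ell$ to a step $\tilde\Phi^{\ell-1}\to\Psi$. Let $\tilde\omega_\ell$ be the value of $\omega$ for $\Psi$. Define $\tilde\Phi^\ell$ by averaging $\Psi$ over permutations within classes.

Averaging increases neither the cost, by convexity, nor the largest within-class distance. Every opposite-label block of $\Psi$ lies between $(1-C\sqrt{\tilde\omega_\ell})\tilde K^\ell$ and $(1+C\sqrt{\tilde\omega_\ell})\tilde K^\ell$ when $\tilde\omega_\ell$ is small. The same therefore holds for the $(1,2)$ block of $\tilde\Phi^\ell$. By (F4), the next lifted step costs at most $C\sqrt{\tilde\omega_\ell}$ more than the competitor's step.

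While $\tilde\omega$ is small, all features lie within angle $2\theta$ of $v_1$, because $m\le\min(r_1,r_2)^2\sin^2\theta$. So (10) holds for the lifted steps, with the competitor's jump and excess, up to a factor $1+O(\sqrt{\tilde\omega})$. Induction gives $\tilde\omega_\ell\le C\omega_{\ell_0}e^{-c(\ell-\ell_0)}$.

*Comparing actions.* In both paths, the final Gram matrix of class means differs from the final two-input kernel by $O(\sqrt\omega)$. The lifted path thus has action at most $\sum_{\ell\le\ell_0}I_\ell+S_2(\tilde K)+o(1/L)$. By (F1), the original has action at least $\sum_{\ell\le\ell_0}I_\ell+S_2(K)-o(1/L)$. The hypothesis of Theorem 1 finishes the proof. ∎

### C.2. A scalar comparison principle

From here on, costs and excesses are those of the two-input path on $[\ell_0,L]$. Set

$$n_\ell=\sqrt{\lambda/a}\;e^{-\xi_\ell/2},\qquad W_\ell=(\ln n_\ell-\ln n_{\ell-1})^2+n_{\ell-1}^{-2}.$$

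At small angles,

$$\theta_\ell\sim\frac{2\lambda}{a\,n_\ell^2},\qquad\frac\lambda2(\Delta\xi)^2+a\theta_{\ell-1}\sim2\lambda W_\ell. \tag{11}$$

By (2), (5) and Lemma 4, we have $\sum W_\ell\le C$, $\sum J_\ell^2\le C$ and $n_L\le C$. Cauchy–Schwarz over the first $\ell_0$ layers gives $n_{\ell_0}\le e^{C\sqrt{\ell_0}}=L^{o(1)}$.

By (F2), the cost of a step depends only on its two values of $n$ and on $u,\Delta\rho$. We may therefore delete and insert steps, provided consecutive values of $n$ match. If $n_L$ and $\sum u$ are preserved, the final kernel changes only through $\rho$.

Call a step *high* if one of its values of $n$ exceeds $L^{1/8}$. Since jumps are bounded, both values then exceed $cL^{1/8}$.

**Lemma 7.** *Uniformly over high steps, $J=o(1)$.*

*Proof.* Let $k=\lceil L^{1/8}\rceil$. Replace a high step by $k$ steps with equal increments of $\xi$ and of $\ln\alpha$, and with $\Delta\rho=0$. By Lemma 2, their total excess is $O(1/k+kL^{-1/4})=o(1)$. By (2), the discarded $\Delta\rho$ is $o(1)$.

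To restore the depth, find $k$ consecutive other steps with total excess $O(k/L)$ and merge them into one. The merged step has $\theta=O(k/L)$ and $J=O(k/\sqrt L)$, so its excess is $o(1)$.

Lemma 6 now shows that the original high step had excess $o(1)$. Apply Lemma 1. ∎

Suppose we delete some high steps and insert equally many new ones, keeping $n_{\ell_0}$ and $n_L$. Give the new steps the same multiset of values $u$, and set their $\Delta\rho$ to zero. If they have $\theta+|\Delta\xi|=o(1)$ uniformly and bounded total $W$, then

$$\sum_{\rm old}W\le(1+o(1))\sum_{\rm new}W+o(1/L). \tag{12}$$

To prove this, apply Lemma 2 to the old and new steps. The terms $j(u)$ cancel. Old steps have $d\ge|\Delta\xi|$, and new ones have equality. By (2), the final $\rho$ moves by at most $C\sum_{\rm old}\theta d=o(1)\sum_{\rm old}W$, and so does $R_2$. Now (12) follows from (11) and Lemma 6.

### C.3. Energy above a level

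Let $E(\nu)$ be the sum of $W$ over steps whose two values of $n$ both exceed $\nu$. We claim that

$$E(\nu)\le\frac{4+o(1)}\nu\qquad\text{uniformly for }L^{1/4}\le\nu\le L. \tag{13}$$

Take $2L^{1/8}\le\nu\le L$ and modify the path in two ways.

- In each step with exactly one value above $\nu$, lower that value to $\nu$. By Lemma 7, this multiplies its $W$ by at most $1+o(1)$. The total $W$ of these steps is at most $E(\nu/2)$.
- Delete the $k$ steps lying entirely above $\nu$. At one visit to $\nu$, insert the excursion $\nu+\min(i,k-i)$ for $0\le i\le k$. Its total $W$ is at most $4/\nu+O(\nu^{-2})$.

By (12), there is $\epsilon_L\to0$ with

$$\nu E(\nu)\le4+\epsilon_L+\epsilon_L\,\frac\nu2E\Big(\frac\nu2\Big).$$

Iterate down to a level in $[L^{1/8},2L^{1/8})$, where $\nu E(\nu)\le CL^{1/8}$. Starting from $\nu\ge L^{1/4}$ allows at least $\frac18\log_2L-1$ iterations, so the remainder tends to zero. This proves (13).

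By (13) at level $\nu/2$, at most $C\nu$ layers have $n_\ell\in(\nu,2\nu]$ when $2L^{1/4}\le\nu\le L$. Since $\sum n_\ell^{-2}\le C$, only $O(\sqrt L)$ layers have $n_\ell\le4L^{1/4}$. Summing dyadically, for fixed $\eta\in(0,1)$,

$$\#\{\ell\ge\ell_0:n_\ell\le\eta L\}\le C\eta L+o(L). \tag{14}$$

### C.4. The limit profile

Let $\psi_L$ interpolate $\ln(n_\ell/L)$ linearly at the points $t=\ell/L$, and let it be constant on $[0,\ell_0/L]$. By (13) at level $\eta L/2$, the functions $\max(\psi_L,\ln\eta)$ have derivatives bounded in $L^2(0,1)$ for each fixed $\eta\in(0,1)$. They equal $\ln\eta$ at both endpoints for large $L$.

By Arzelà–Ascoli and a diagonal argument, every subsequence has a further subsequence along which $e^{\psi_L}$ converges uniformly to a continuous $\bar n\ge0$. We have $\bar n(0)=\bar n(1)=0$. By (14), $\bar n>0$ almost everywhere.

**Each component is an arch.** Take a compact interval on which $\bar n>0$, and put $\psi=\ln\bar n$. By weak lower semicontinuity, the sum over the corresponding layers satisfies

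$$\liminf L\sum W\ge\int\big(\psi'^2+e^{-2\psi}\big)\,dt.$$

Any smooth function with the same boundary values can be sampled on the grid, after an affine correction of size $o(1)$ to match the endpoints. This gives a replacement allowed in (12), whose value of $L\sum W$ converges to its integral. Hence $\psi$ minimizes the integral, and

$$\psi''=-e^{-2\psi}.$$

On a component $(t_0,t_0+T)$ of $\{\bar n>0\}$, the function $\bar n$ has an interior maximum, say $1/k$ at $t_1$. Uniqueness for the differential equation gives $\bar n=k^{-1}\cos k(t-t_1)$. Since $\bar n$ vanishes at both ends,

$$\bar n(t)=\frac T\pi\sin\frac{\pi(t-t_0)}T.$$

**There is only one arch.** On an arch, $\psi'^2+e^{-2\psi}=2\bar n^{-2}-\pi^2/T^2$. Its integral over $\{\bar n>\eta\}$ is $4/\eta+O(1)$ as $\eta\to0$. By (13) and lower semicontinuity, the sum of these integrals over all arches is at most $4/\eta$. So there is exactly one arch, and (14) forces $T=1$.

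The limit does not depend on the subsequence. Thus $n_{\lfloor tL\rfloor}/L\to\sin(\pi t)/\pi$, uniformly on compact subsets of $(0,1)$. Equation (11) gives Theorem 1. ∎

## Appendix D. Continuity of the predictor

The convergence of the training predictions was shown in Lemma 4. The bounds of Section B.1 hold uniformly when two unit test inputs $x,x'$ are added.

**Each layer is Lipschitz.** For $t,t'\ge0$ and $\ell\ge1$,

$$|tv_x^\ell-t'v_{x'}^\ell|\le C\,|tv_x^{\ell-1}-t'v_{x'}^{\ell-1}|. \tag{15}$$

Indeed, the corresponding coefficient vector $b$ satisfies $|b^\top\phi(h)|\le|b^\top h|$. The test matrix $A=\lambda bb^\top/(4b^\top\Phi^{\ell-1}b)$ therefore has $\Lambda\le\frac12\ln2$. Now use $I_\ell\le C$. If the denominator vanishes, use (F1).

Put $\delta=|x-x'|$ and $\epsilon=\max(r_x^L,r^L_{x'})$. We may assume that $\epsilon=r_x^L>0$.

**The norm of one test feature.** Since $\theta_L\ge c$, some $\mu\in\{1,2\}$ has $\alpha^L_{x\mu}\ge c\epsilon$. By (8), $\epsilon\le C_1$ for a constant $C_1$. Put $H=2C_1/\epsilon\ge2$.

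By (6), the pair $(x,\mu)$ has total excess at most $C\ln H$. By (5), the total variation of $\ln(r_x^\ell/r_\mu^\ell)$ obeys the same bound. Since $r_1^\ell/r_1^{\ell-1}\ge c$, we obtain

$$H^{-C}\le\frac{r_x^\ell}{r_1^\ell}\le H^C\quad(\ell\ge1),\qquad\frac{r^\ell_x}{r_x^{\ell-1}}\ge H^{-C}\quad(\ell\ge2). \tag{16}$$

**Comparing the two test features.** Let $\varrho_\ell=r^\ell_{x'}/r^\ell_x$. At the first layer, (15) and (16) give $\alpha^1_{xx'}\le C\delta$ and $|\varrho_1-1|\le H^C\delta$.

Whenever $\varrho_\ell\in[\frac12,2]$, (8) and (16) give $\theta^\ell_{xx'}\le H^C\delta\,\theta_\ell$. Apply (15) with $t=1/r_x^\ell$ and $t'=1/r^\ell_{x'}$. The growth factors of the two norms then differ by at most $C\theta^\ell_{xx'}$. By (16),

$$|\varrho_{\ell+1}-\varrho_\ell|\le H^C\delta\,\theta_\ell.$$

Since $\sum\theta_\ell\le C$, induction gives a constant $k\ge1$ with the following property. If $H^k\delta\le\frac12$, then $|\varrho_\ell-1|\le H^k\delta$ for every $\ell$, and $\theta^L_{xx'}\le H^k\delta$. In that case $|v^L_x-v^L_{x'}|\le2\epsilon H^k\delta$.

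In every case, $|v^L_x-v^L_{x'}|\le2\epsilon$. Combining the two bounds,

$$|v^L_x-v^L_{x'}|\le4\epsilon\min(1,H^k\delta)\le4\epsilon H\delta^{1/k}=8C_1\delta^{1/k}.$$

Since $|w|\le C$, Theorem 3 follows. ∎
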